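\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}

\title{The loss rate of a nonresonant jump-diffusion determines\\
a periodic barrier with one highest point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A L\'evy process $X$ with negative mean is reflected between a periodic
lower barrier and a constant level $K$. We ask whether the loss rate
$l^K$, as a function of $K$, determines the barrier. We take for $X$ a
Brownian motion with drift, possibly with upward jumps whose law has a
rational Laplace transform. We assume that $X$ and the period are known
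and satisfy a nonresonance condition, which holds for almost all
parameter values. Then a piecewise Lipschitz barrier with one highest
point per period is determined by the values of $l^K$ on any interval.
The only ambiguity is a time shift if $X$ has jumps, and a time shift and
time reversal if it has none. The full expansion of $l^K$ as
$K\to\infty$ also determines such a barrier, but in general no finite
part of it does.
\end{abstract}

\section{Introduction}

Let $X$ be a L\'evy process with $\E X_1<0$, let $\varphi\ge0$ have period
$s$, and put $A_t=\varphi(t+U)$, where the phase $U$ is uniform on $[0,s]$
and independent of $X$. For $K>a=\sup\varphi$, reflection of $X$ at $A$
and at $K$ produces the process
\[
V_t=V_0+X_t+L^A_t-L^K_t\in[A_t,K].
\]
The nondecreasing processes $L^A$ and $L^K$ start from $0$ and grow only
when $V_t=A_t$ and $V_t=K$, respectively (see \cite{BKR}). Palmowski and
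\'Swi\c{a}tek \cite{PS} studied the loss rate of this model,
\[
l^K=\lim_{T\to\infty}T^{-1}\,\E L^K_T ,
\]
which equals $\E L_1^K$ in the stationary regime.

We ask the inverse question: \emph{does the function $K\mapsto l^K$
determine $\varphi$?} We answer it when $X$ has a Gaussian part, no
negative jumps and a rational Laplace exponent, under a nonresonance
condition on $X$ and $s$ that holds for almost all parameters. Suppose
that $\varphi$ is piecewise Lipschitz and reaches its supremum once per
period. If $X$ has jumps, the only piecewise Lipschitz barriers of period
$s$ with the same loss rates are the shifts $\varphi(t_0+\cdot)$. If $X$ is
a Brownian motion with drift, they are the shifts and the reversals
$\varphi(t_0-\cdot)$.

In the queueing interpretation of \cite{PS}, $A_t$ is work from a periodic
source which occupies the buffer but cannot yet be served. An operator who
varies the buffer size and counts the lost work, without recording when it
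is lost, observes exactly $K\mapsto l^K$. Since time has been averaged out,
one might expect these data to reveal the law of $A_0$ at most. Under the
assumptions above they also reveal the order in which $\varphi$ takes its
values and, when there are jumps, the direction of time.

Earlier work on loss rates concerns the direct problem. For constant
barriers it was solved by Asmussen and Pihlsg{\aa}rd \cite{AP}; see also the
survey \cite{AAGP}. We know of no earlier treatment of the inverse problem.
The closest uniqueness theorems concern the inverse first-passage problem
\cite{CCCS,EJ} and the identification of a moving boundary for the heat
equation \cite{Ves}. In both, the data are functions of time. We use the
model of \cite{PS} but none of its formulas; Example~\ref{ex:bm} shows that
one of them needs correction.

The proof first expands $l^K$ for large $K$ as a sum over closed walks on
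the Fourier modes, and separates the terms by the rational independence of
their exponents. This device was used for quantum graphs by Gutkin and
Smilansky \cite{GS}. Sums over closed walks do not change when a matrix is
transposed or conjugated by a diagonal matrix (compare \cite{Loewy}), so
they do not give the barrier directly. We therefore continue the
information analytically to $K\downarrow a$. The losses then concentrate at
the highest point of the barrier, which supplies the missing origin of
time. In the Brownian case this yields only the sum of two excursion
kernels, those of $\varphi$ and of its reversal. We separate them by unique
continuation, the usual tool in boundary identification \cite{Ves}.

Section~\ref{sec:pr} contains the assumptions and the auxiliary results.
Section~\ref{sec:main} contains the two theorems, their proofs and examples.

\section{Preliminaries}\label{sec:pr}

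Write $\T=\mathbb R/s\mathbb Z$, $\omega=2\pi/s$, $e_k(t)=e^{i\omega kt}$ and
$q_k=-i\omega k$. We identify $\T\setminus\{0\}$ with $(0,s)$ and write $|t|$
for the distance to $0$ in $\T$.

A \emph{barrier} is a nonnegative right-continuous function of period $s$
which is Lipschitz on each of finitely many intervals partitioning $[0,s)$.
Equalities between barriers are understood outside a finite subset of $\T$.
A \emph{peak} is a point $p\in\T$ with
$\max\{\varphi(p-),\varphi(p)\}=a$, where $a=\sup\varphi$. Every barrier has
a peak, and lower local maxima do not count as peaks. The saw-tooth
$t \bmod a$ and the piecewise linear example of \cite{PS} have one peak each.

Throughout, $X$ is the sum of a Brownian motion with drift and an
independent compound Poisson process with positive jumps, and
\[
\psi(\theta)=\log\E e^{-\theta X_1}
=\frac{\theta^2}{2}+c\theta-\theta\,\frac{P(\theta)}{R(\theta)},
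\qquad \mu=\psi'(0)=-\E X_1>0 .
\]
Here $P/R$ is the Laplace transform of the tail of the jump measure. The
polynomials $P,R$ are coprime, $R$ is monic of degree $d\ge0$ with zeros in
$\re\theta<0$, and $\deg P<d$. This covers all phase-type jumps. The case
$d=0$ is Brownian motion with drift. Unit Gaussian variance is only a
choice of scale.

If $\re q\ge0$, the equation $\psi(\theta)=q$ has one root $\Phi(q)$ in
$\re\theta\ge0$ and $d+1$ roots in $\re\theta<0$. Indeed, this is clear for
large real $q$. As $\re\psi(iu)\le-u^2/2$, a root can reach the imaginary
axis only at $q=0$, and that root is the simple root $\Phi(0)=0$. For $q=q_k$
denote the roots, with multiplicity, by $\Phi_k$ and
$-\gamma_{k,0},\dots,-\gamma_{k,d}$. We call $(X,s)$ \emph{nonresonant} if
the numbers
\[
\lambda_{k,r}=\Phi_k+\gamma_{k,r},\qquad k\in\mathbb Z,\quad 0\le r\le d,
\]
are linearly independent over $\mathbb Q$.

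\begin{lem}\label{lem:generic}
{\rm(a)} If $d=0$ and $\mu^2s/\pi$ is transcendental, then $(X,s)$ is
nonresonant. This includes all algebraic $\mu,s>0$.

{\rm(b)} For every $d$, the resonant parameter vectors
$(c,\omega,P,R)\in\mathbb R^{2d+2}$ lie in a countable union of proper
algebraic subsets, and so form a Lebesgue null set.
\end{lem}

The admissible parameter vectors have nonempty interior, since mixtures of
$d$ distinct exponential jump laws already fill an open set.

\begin{proof}
(a) We have $\lambda_{k,0}=2\mu\sqrt{1-ikz}$, where $z=4\pi/(\mu^2s)$ is
transcendental. The elements $1-ikz$, $k\ne0$, are pairwise non-associated
primes of $\mathbb Q(i)[z]$. By Kummer theory, each of their square roots is
sent to its negative by an automorphism over $\mathbb Q(i,z)$ that fixes the
others. Hence in a rational relation all coefficients with $k\neq0$ vanish,
and then so does the remaining one.

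(b) A resonance is a relation $\sum_{k,r}M_{k,r}\theta_{k,r}=0$ between the
roots $\theta_{k,r}$ of $\psi=q_k$. Here $M\ne0$ is a finitely supported
integer array with $\sum_rM_{k,r}=0$ for each $k$. Multiply the left-hand
side over all ways of labelling the roots involved. The product is symmetric
in the roots for each $k$, so it is a polynomial $\Pi_M$ in the parameters.
It suffices to show that $\Pi_M\not\equiv0$.

Take $R=\prod_{j=1}^d(\theta+\eta_j)$ and
$P/R=\sum_j\epsilon_j/(\theta+\eta_j)$. At $\epsilon=0$ the roots are
$-c\pm\rho_k$, with $\rho_k=\sqrt{c^2+2q_k}$, and $-\eta_1,\dots,-\eta_d$.
Near a generic such point they are simple and analytic in the parameters.
If $\Pi_M\equiv0$, one factor vanishes identically there. Call its
coefficients $M_{k,\pm}$ and $M_{k,j}$. At $\epsilon=0$ we get
\[
\sum_k(M_{k,+}-M_{k,-})\rho_k
=c\sum_k(M_{k,+}+M_{k,-})+\sum_j\eta_j\sum_kM_{k,j}.
\]
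Varying $\eta_j$ gives $\sum_kM_{k,j}=0$. As the row sums of $M$ are zero,
the whole right-hand side vanishes, and (a) gives $M_{k,+}=M_{k,-}$.

Now differentiate in $\epsilon_j$ at $\epsilon=0$. The root $-\eta_j$ has
derivative $\eta_j/(q_k-z_j)$, where $z_j=\eta_j^2/2-c\eta_j$. The roots
$-\eta_{j'}$ with $j'\ne j$ do not move, and the sum of all roots does not
depend on $\epsilon$. Therefore
\[
\sum_k\frac{M_{k,j}-M_{k,+}}{q_k-z_j}=0
\]
for $z_j$ in an interval, so $M_{k,j}=M_{k,+}$. Each row of $M$ is thus
constant with zero sum, which contradicts $M\neq0$.
\end{proof}

From now on $(X,s)$ is nonresonant. In particular the roots are simple.

Let $T_y$ be the hitting time of the point $y$ and $\tau_y$ the first
passage time above $y$, for $X_0=0$. Expectations involving these times are
taken on the event that they are finite. Let $W^{(q)},Z^{(q)}$ be the scale
functions of $-X$. For $q,y>0$ and $\Phi=\Phi(q)$, the standard fluctuation
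identities (\cite{KKR}, \cite[Ch.~8]{Kyp}) read
\begin{gather*}
\E e^{-qT_{-y}}=e^{-\Phi y},\qquad
\E e^{-qT_y}=e^{\Phi y}-\psi'(\Phi)W^{(q)}(y),\\
\E[e^{-q\tau_y};X_{\tau_y}>y]=Z^{(q)}(y)-\frac q\Phi W^{(q)}(y)
-\frac12\bigl(W^{(q)\prime}(y)-\Phi W^{(q)}(y)\bigr).
\end{gather*}
Here $W^{(q)}(y)$ is the sum of the residues of
$e^{\theta y}/(\psi(\theta)-q)$, and the terms in $e^{\Phi y}$ cancel in the
last two formulas. Continuing in $q$ up to the imaginary axis, we obtain
$\E e_k(T_{-y})=e^{-\Phi_ky}$ and
\begin{equation}\label{pass}
\E e_k(T_y)=\sum_rw_{k,r}e^{-\gamma_{k,r}y},\qquad
\E[e_k(\tau_y);X_{\tau_y}>y]=\sum_r\wt w_{k,r}e^{-\gamma_{k,r}y},
\end{equation}
where, reading $q_0/\Phi_0$ as $\mu$,
\[
w_{k,r}=-\frac{\psi'(\Phi_k)}{\psi'(-\gamma_{k,r})}\ne0,\qquad
\wt w_{k,r}=\frac{\lambda_{k,r}}{\psi'(-\gamma_{k,r})}
\Bigl(\frac12-\frac{q_k}{\Phi_k\gamma_{k,r}}\Bigr).
\]
As $|k|\to\infty$, $\Phi_k$ and one of the $\gamma_{k,r}$ are asymptotic to
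$\sqrt{2q_k}$, and the other $\gamma_{k,r}$ stay bounded. The coefficients
$w_{k,r},\wt w_{k,r}$ are values of algebraic functions of $q_k$, so they
grow at most polynomially.

Let $\ell$ be the occupation density of $X$ at $0$ and $\n$ the associated
It\^o measure of excursions $\varepsilon$ from $0$, with lifetime $\zeta$
\cite[Chs.~IV, V]{Ber}. Then
\begin{equation}\label{lt}
\E\int_0^\infty e^{-qu}\,d\ell_u=\frac1{\psi'(\Phi(q))},\qquad
\n(1-e^{-q\zeta})=\psi'(\Phi(q)).
\end{equation}
Moreover, $\ell_{T_{-h}}$ is exponential with mean
$\mu^{-1}\Pp(T_h=\infty)=W^{(0)}(h)$. Hence the following masses are finite,
and as $u,h\downarrow0$,
\begin{equation}\label{nest}
\n(\zeta>u)=O(u^{-1/2}),\qquad
\n(\inf\varepsilon\le-h)=\frac1{W^{(0)}(h)}\sim\frac1{2h}.
\end{equation}
An excursion changes sign at most once, by a jump from negative to positive
values. Let $\chi$ be the time of that jump, if there is one. We have
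$\n(\chi<\infty)<\infty$, since otherwise the jump times of $X$ would
accumulate at $0$.

For $K\ge a$, call a pair $(t,\varepsilon)$ \emph{deep} if $\zeta<\infty$ and
$K+\varepsilon_u<\varphi(t+u)$ for some $u<\zeta$. Define two measures on
$\T^2$ by
\begin{align*}
J^K(f)&=\frac1s\int_0^s\n\bigl(f(t,t+\zeta);\ \text{deep}\bigr)\,dt,\\
\wt J^K(f)&=\frac1s\int_0^s
\n\bigl(f(t,t+\chi);\ \text{deep},\ \chi<\infty\bigr)\,dt .
\end{align*}

For $K>a$ we also need operators on bounded functions on $\T$, with the
supremum norm. Start $X$ at level $K$ and phase $t$, and let
$\sigma=\inf\{u:X_u<\varphi(t+u)\}$. Let $T'$ be the first visit to $K$ after
$\sigma$, and $\tau'$ the first passage above $K$ after $\sigma$. Put
\[
Qf(t)=\E f(t+T'),\qquad \wt Qf(t)=\E[f(t+\tau');X_{\tau'}>K].
\]
Since $\|Q\|\le\Pp(\sup X\ge K-a)<1$, we may set
\[
S=\sum_{n\ge1}Q^n,\qquad \wt S=(I+S)\wt Q .
\]
Thus $Sf(t)$ is the expected sum of $f$ over the phases at which deep
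excursions end, and $\wt Sf(t)$ is the same sum over their sign-changing
jumps.

For an operator write $Q_{jk}=s^{-1}\int_0^s\bar e_j\,Qe_k\,dt$, and for a
measure write $J_{jk}=\int\bar e_j(t)e_k(t')\,J(dt,dt')$. The compensation
formula for excursions and (\ref{lt}) at $q=q_j$ give
\begin{equation}\label{SJ}
J^K_{jk}=\psi'(\Phi_j)S_{jk},\qquad \wt J^K_{jk}=\psi'(\Phi_j)\wt S_{jk}.
\end{equation}

The next lemma adapts to a moving barrier the link between the Skorokhod
problem and level crossings found in \cite{Loch,LG}.

\begin{lem}\label{lem:loss}
For $K>a$ we have $l^K=\mu S_{00}=J^K(\T^2)$.
\end{lem}

\begin{proof}
Put $Y=X-V=L^K-L^A-V_0$. Then $X_t-K\le Y_t\le X_t-A_t$. The process $Y$
rises only when the first inequality is an equality, and falls only when the
second is. So $L^K_T$ is the positive variation of $Y$ on $[0,T]$. By the
Banach indicatrix theorem for regulated functions (see \cite{Loch}),
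$L_T^K=\int M_T(y)\,dy$. Here $M_T(y)$ is the largest $m$ for which there are
times $u_1<v_1<\dots<u_m<v_m\le T$ with $Y_{u_i}<y<Y_{v_i}$.

Define $N_T(y)$ in the same way by the condition
$X_{u_i}-A_{u_i}<y<X_{v_i}-K$. Clearly $N_T\le M_T$. Conversely, to pass from
$(-\infty,y]$ to $(y,\infty)$, the process $Y$ must rise at a time when
$Y>y$, and at that time $X-K=Y>y$. Descents are similar. Hence all the times
except possibly $u_1$ can be chosen as required for $N_T$, and so can $u_1$
if $y\le Y_0$. Since $Y_0\ge-K$ and $M_T(y)=0$ for $y\ge\sup X$,
\[
0\le L^K_T-\int N_T(y)\,dy\le K+\sup_{t\ge0}X_t .
\]
The right-hand side is integrable.

Write $y=-K-z$. Then $N_T(y)$ counts the passages of $K+z+X$ from below the
barrier to above $K$. For $z\le0$ its mean is at most
$(1+\|S\|)\Pp(\sup X>-z)$, which is integrable in $z$.

For $z>0$ the path first descends to $K$. It arrives at time $T_{-z}$, with a
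phase that is uniform and independent of $T_{-z}$. So
$\E N_T(y)=\E[\bar N(T-T_{-z});T_{-z}\le T]$, where $\bar N(u)$ is the mean
number of passages by time $u$, starting from $K$ with uniform phase. Each
deep excursion gives exactly one passage, so $\bar N(u)\uparrow S_{00}$.
Finally,
\[
\int_0^\infty\Pp(T_{-z}\le T)\,dz=-\E\inf_{t\le T}X_t\sim\mu T .
\]
Thus $l^K=\mu S_{00}$, and (\ref{SJ}) gives the second equality.
\end{proof}

\begin{lem}\label{lem:peak}
As $K\downarrow a$ we have $J^K\uparrow J^a$ and $\wt J^K\uparrow\wt J^a$,
and $\wt J^a$ is finite. If $p$ is a peak, every neighbourhood of $(p,p)$ has
infinite $J^a$-measure; in particular $l^K\to\infty$. If $0$ is the only
peak, then $J^a$ is finite outside every neighbourhood of $(0,0)$.
\end{lem}

\begin{proof}
The monotone convergence holds because the inequality defining deep pairs is
strict. The mass of $\wt J^a$ is at most $\n(\chi<\infty)$.

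On one side of a peak $p$ we have $a-\varphi(t)\le L|t-p|$ for some $L>0$.
Take $t$ on that side, at a small distance $x$ from $p$. An excursion with
$\zeta<x/2$ and $\inf\varepsilon\le-2Lx$ is then deep. By (\ref{nest}) these
excursions have mass asymptotic to $1/(4Lx)$, which is not integrable at
$x=0$.

If $0$ is the only peak, let $h=\inf_{|t|\ge\delta/2}(a-\varphi(t))>0$. A deep
excursion that starts or ends at distance at least $\delta$ from $0$ has
$\zeta>\delta/2$ or $\inf\varepsilon\le-h$. Both events have finite mass.
\end{proof}

We now expand $l^K$. Let $m=(m_{k,r})$ range over the finitely supported
arrays of nonnegative integers, and put
$\lambda\cdot m=\sum\lambda_{k,r}m_{k,r}$. These exponents are distinct by
nonresonance. Only finitely many of them lie in any half-plane
$\re z\le C$.

\begin{lem}\label{lem:exp}
The entries $S_{jk}$ and $\wt S_{jk}$, and hence $l^K$, are real-analytic in
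$K\in(a,\infty)$. For fixed $b>a$ there are constants $D(m)$ such that, for
all large $y$,
\begin{equation}\label{dir}
l^{b+y}=\mu\sum_mD(m)\,e^{-y\,\lambda\cdot m},
\end{equation}
with absolute convergence.
\end{lem}

\begin{proof}
Let $K=b+y$ with $y>0$, and split the path at its first visit to $b$. This
gives $Q=HG$ and $\wt Q=H\wt G$, where $Hf(t)=\E f(t+T_{-y})$ and $G,\wt G$
are defined like $Q,\wt Q$ but with starting level $b$. Writing $\hat f(k)$
for Fourier coefficients, we have $Hf=\sum_ke^{-\Phi_ky}\hat f(k)e_k$. The
Markov property at $\sigma$ and (\ref{pass}) give
\[
Ge_k=\sum_rw_{k,r}e^{-\gamma_{k,r}y}v_{k,r},\qquad
v_{k,r}(t)=\E\bigl[e_k(t+\sigma)e^{-\gamma_{k,r}(b-X_\sigma)}\mid X_0=b\bigr].
\]
The same holds for $\wt G$ with $\wt w$ in place of $w$. The functions
$v_{k,r}$ do not depend on $y$, and $|v_{k,r}|\le1$.

The series
\[
GHf=\sum_{k,r}w_{k,r}e^{-\lambda_{k,r}y}\hat f(k)\,v_{k,r}
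\]
converges in operator norm, uniformly for $y$ in a complex neighbourhood of
any positive number. For real $y>0$ we have $\|GH\|<1$. Since
$S=H(I-GH)^{-1}G$ and $\wt S=H(I-GH)^{-1}\wt G$, their entries are analytic
for $K>b$, and $b>a$ is arbitrary.

Using $\Phi_0=0$, we get
\begin{equation}\label{words}
S_{00}=\sum_{n\ge1}\ \sum_{(k_1,r_1),\dots,(k_n,r_n)}\
\prod_{i=1}^nw_{k_i,r_i}\,e^{-\lambda_{k_i,r_i}y}\,\hat v_{k_i,r_i}(k_{i-1}),
\qquad k_0=k_n=0 .
\end{equation}
This converges absolutely once $y$ is so large that
$\sum_{k,r}(|w_{k,r}|+|\wt w_{k,r}|)e^{-y\re\lambda_{k,r}}<1$. Collecting the
finitely many words in which each letter $(k,r)$ occurs $m_{k,r}$ times gives
(\ref{dir}).
\end{proof}

Let $\alpha$ and $\wt\alpha$ be the second marginals of $J^K$ and $\wt J^K$.
Let $\beta$ be the first marginal of $J^K$ plus $\mu\,dt/s$. For a measure
$M$ on $\T^2$, let $\Theta(\alpha,M,\beta)$ be the image of
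$\alpha(du)M(dt,dt')\beta(du')$ under the map to $(t-u,\,t'-u')$. Let
$\iota M$ be the image of $M$ under $(t,t')\mapsto(-t',-t)$. Define
\begin{align*}
\Lambda_1&=\text{the image of $\alpha(du)\beta(du')$ under the map to $u-u'$},\\
\Lambda_2&=\Theta(\alpha,J^K,\beta)+\iota\,\Theta(\alpha,J^K,\beta),\\
\Lambda_3&=\Theta(\alpha,\wt J^K,\beta)+\iota\,\Theta(\wt\alpha,J^K,\beta).
\end{align*}
These positive measures do not change when the barrier is shifted in time.

\begin{cor}\label{cor:data}
Suppose that two barriers, with suprema $a_1,a_2$, satisfy
$l_1^K-l_2^K=O(e^{-CK})$ for every $C$. Then they have the same
$l^K,\Lambda_1,\Lambda_2,\Lambda_3$ for every $K>\max(a_1,a_2)$.
\end{cor}

\begin{proof}
Use the same $b$ for both barriers. If the coefficients $D(m)$ differ,
consider those $m$ with different coefficients for which $\re\lambda\cdot m$
is least. Their terms give a nonzero finite sum of distinct purely imaginary
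exponentials that tends to $0$, which is impossible. So the $D(m)$ agree.

Consequently the two sums (\ref{words}) still agree, for large $y$, after we
multiply each word by a factor that depends only on $m$ and preserves
absolute convergence. Put
\[
m_k=\sum_rm_{k,r},\qquad \wt m_k=\sum_rm_{k,r}\,\wt w_{k,r}/w_{k,r}.
\]
The factor $m_k$ amounts to choosing a position $i$ with $k_i=k$. The factor
$\wt m_k$ does the same and also replaces $Q$ by $\wt Q$ at that position.
Cutting each word at the chosen positions, we obtain the following sums:
\[
\begin{array}{c|c}
\text{factor}&\text{sum}\\ \hline
m_k&S_{0k}(I+S)_{k0}\\[2pt]
m_jm_k-\delta_{jk}m_k&S_{0j}S_{jk}(I+S)_{k0}+S_{0k}S_{kj}(I+S)_{j0}\\[2pt]
m_j\wt m_k-\delta_{jk}\wt m_k&
S_{0j}\wt S_{jk}(I+S)_{k0}+\wt S_{0k}S_{kj}(I+S)_{j0}
\end{array}
\]
Absolute convergence holds because a word of length $n$ offers at most $n^2$
choices. By analyticity these sums, and $S_{00}$, agree for all
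$K>\max(a_1,a_2)$.

By (\ref{SJ}),
\[
\mu S_{0j}=\int e_j\,d\alpha,\qquad
\mu\wt S_{0j}=\int e_j\,d\wt\alpha,\qquad
\psi'(\Phi_k)(I+S)_{k0}=\int\bar e_k\,d\beta .
\]
Also $\Theta(\alpha,M,\beta)_{jk}=\int e_j\,d\alpha\cdot M_{jk}\cdot
\int\bar e_k\,d\beta$ and $(\iota M)_{jk}=M_{kj}$. So the three sums are the
Fourier coefficients of $\Lambda_1,\Lambda_2,\Lambda_3$, up to nonzero
factors that do not depend on the barrier.
\end{proof}

The last two lemmas are needed only for $d=0$. A \emph{profile} is a
function $h:(0,s)\to(0,\infty)$ with finitely many Lipschitz pieces which is
bounded away from $0$ on compact sets. Let $\n_0$ be the It\^o measure of
positive excursions of standard Brownian motion. On
$\Delta=\{0<t<t'<s\}$ define
\[
\Gamma_h(f)=\int_0^s\n_0\bigl(f(t,t+\zeta);\ t+\zeta<s,\
\varepsilon_u\le h(t+u)\text{ for all }u\le\zeta\bigr)\,dt .
\]

Let $p_h(t,x;t',x')$ be the transition density of standard Brownian motion
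killed on hitting $0$ or exceeding $h$. Between these boundaries it is smooth
and positive. It solves the backward heat equation in $(t,x)$ and the forward
one in $(t',x')$, and so does its odd extension in $x$ and $x'$.

If $t<t'$ are continuity points of $h$, then $p_h\to0$ as $x\uparrow h(t)$,
uniformly in $x'$. Indeed, $p_h$ is at most a constant times the probability
of surviving until $(t+t')/2$, and Brownian motion started on a Lipschitz
curve crosses it at once. By time reversal, $p_h\to0$ as $x'\uparrow h(t')$,
uniformly in $x$.

Under $\n_0$, level $x$ is reached with mass $1/(2x)$, and the excursion then
continues as a Brownian motion. From $(t,x)$, the time of absorption at $0$
without having exceeded $h$ has density
$\frac12\partial_{x'}p_h(t,x;t',0)$. Letting $x\downarrow0$ against test
functions in $C_c(\Delta)$ gives
\begin{equation}\label{dens}
\Gamma_h(dt,dt')=\tfrac14\,\partial_x\partial_{x'}p_h(t,0;t',0)\,dt\,dt'.
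\end{equation}

\begin{lem}\label{lem:uc}
Suppose that a finite linear combination $\sum_rc_r\Gamma_{h_r}$ vanishes on
$\Delta\cap(I\times I)$, where $I$ is an open interval. Let
$h=\min_rh_r$. Then $\sum_rc_rp_{h_r}(t,x;t',x')=0$ whenever $t<t'$ are
common continuity points in $I$, $0<x<h(t)$ and $0<x'<h(t')$.
\end{lem}

\begin{proof}
Let $p=\sum_rc_rp_{h_r}$. For fixed $t'$, the function
$v(t,x)=\partial_{x'}p(t,x;t',0)$ solves the backward heat equation. By
oddness and (\ref{dens}), $v=\partial_xv=0$ at $x=0$ for all $t<t'$ in $I$.
The equation then shows that all $x$-derivatives of $v$ vanish at $x=0$.
Solutions of the heat equation are analytic in the space variable, so
$v(t,x)=0$ for $x<h(t)$. Now fix $(t,x)$ and apply the same argument to $p$
as a function of $(t',x')$.
\end{proof}

\begin{lem}\label{lem:pair}
If four profiles satisfy
$\Gamma_{f_1}+\Gamma_{g_1}=\Gamma_{f_2}+\Gamma_{g_2}$, then outside a finite
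set either $(f_2,g_2)=(f_1,g_1)$ throughout or $(f_2,g_2)=(g_1,f_1)$
throughout.
\end{lem}

\begin{proof}
We first compare values at a single time. Every interval contains an open
interval $I$ on which the four profiles are Lipschitz and any two are either
identical or nowhere equal. On $I\times I$, the measure $\Gamma_h$ depends
only on $h|_I$. Cancel the profiles that occur on both sides.

If anything remains, we have $\sum_rc_r\Gamma_{h_r}=0$ on $I\times I$, with
$h_1<h_2<\cdots$, $c_1\ne0$ and $\sum_rc_r=0$. Apply Lemma~\ref{lem:uc} and
let $x\uparrow h_1(t)$ and $x'\uparrow h_1(t')$. This gives
\[
\sum_{r\ge2}c_r\,p_{h_r}\bigl(t,h_1(t);t',h_1(t')\bigr)=0 .
\]
As $t'\downarrow t$, each density here is asymptotic to
$(2\pi(t'-t))^{-1/2}$, because $h_1$ is Lipschitz and $0<h_1<h_r$. Hence
$\sum_{r\ge2}c_r=0$ and $c_1=0$, a contradiction. So everything cancels. By
continuity, the unordered pairs $\{f_1(t),g_1(t)\}$ and $\{f_2(t),g_2(t)\}$
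agree at every common continuity point.

It remains to exclude an exchange of the two branches on only part of
$(0,s)$. Let $h=\min(f_1,g_1)=\min(f_2,g_2)$, and let $O$ be the set of
common continuity points where $f_1\ne g_1$. For $t<t'$ in $O$,
Lemma~\ref{lem:uc} shows that
\[
\lim_{x\uparrow h(t),\ x'\uparrow h(t')}(p_{f_i}+p_{g_i})(t,x;t',x')
\]
is the same for $i=1$ and $i=2$. If the same member of the pair $f_i,g_i$ is
the smaller one at $t$ and at $t'$, the limit is positive, since both
endpoints lie strictly below the other member. Otherwise it is zero, since
one density vanishes at the initial point and the other at the final point.

So the two pairs have the same pattern of smaller members on $O$. Label
$f_2,g_2$ so that $f_2=f_1$ at one point of $O$, if $O$ is not empty. Then
$f_2=f_1$ and $g_2=g_1$ on all of $O$. At the other common continuity points
all four profiles agree.
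\end{proof}

\section{Main results}\label{sec:main}

The first theorem identifies all barriers that share their loss rates with a
given barrier having one peak.

\begin{thm}\label{thm:main}
Let $X$ be as in Section~\ref{sec:pr}, with $(X,s)$ nonresonant. Let
$\varphi_1,\varphi_2$ be barriers of period $s$, with suprema $a_1,a_2$ and
loss rates $l_1^K,l_2^K$. Assume that $\varphi_1$ has exactly one peak in
$\T$. Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $l^K_1=l^K_2$ for all $K$ in some nonempty open interval above
$\max(a_1,a_2)$.
\item[\rm(ii)] $l_1^K-l_2^K=O(e^{-CK})$ as $K\to\infty$, for every $C$.
\item[\rm(iii)] For some $t_0$, either $\varphi_2=\varphi_1(t_0+\cdot)$, or
$X$ has no jumps and $\varphi_2=\varphi_1(t_0-\cdot)$.
\end{enumerate}
\end{thm}

\begin{proof}
By analyticity, (i) implies (ii).

Next, (iii) implies (i). A shift does not change the law of $A$. If $d=0$,
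Girsanov's theorem shows that on finite negative excursions $-\varepsilon$
is distributed under $\n$ according to $e^{-\mu^2\zeta/2}\n_0$. This measure
is invariant under time reversal \cite[Ch.~XII]{RY}. Replacing $\varphi$ by
$\varphi(-\,\cdot)$ therefore replaces $J^K$ by $\iota J^K$, which has the
same mass, and Lemma~\ref{lem:loss} applies.

Now assume (ii). By Corollary~\ref{cor:data}, the two barriers have the same
$l=l^K$ and the same $\Lambda_1,\Lambda_2,\Lambda_3$. By
Lemma~\ref{lem:peak}, $l_i^K$ blows up exactly as $K\downarrow a_i$, so
$a_1=a_2=a$. Shift $\varphi_1$ so that its peak is $0$.

\medskip
{\bf Step 1.} We show that for any barrier whose only peak is $0$, and any
$f\in C_c((0,s)^2)$, as $K\downarrow a$,
\begin{equation}\label{limits}
l^{-2}\Lambda_1\Rightarrow\delta_0,\qquad
l^{-2}\Lambda_2(f)\to(J^a+\iota J^a)(f),\qquad
l^{-2}\Lambda_3(f)\to\wt J^a(f).
\end{equation}
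The measures $\alpha$ and $\beta$ have masses $l$ and $l+\mu$, which tend to
infinity. By Lemma~\ref{lem:peak}, their masses outside any neighbourhood of
$0$ stay bounded. Thus $\alpha/l$ and $\beta/l$ converge weakly to
$\delta_0$, which gives the first limit.

Choose $\delta>0$ so that $f(t,t')=0$ if $|t|\le2\delta$ or
$|t'|\le2\delta$. Consider
\[
l^{-2}\Theta(\alpha,J^K,\beta)(f)
=\int J^K(dt,dt')\iint f(t-u,t'-u')\,\frac{\alpha(du)}l\,\frac{\beta(du')}l .
\]
On the square $|t|,|t'|\le\delta$, the integrand vanishes unless both
$|u|>\delta$ and $|u'|>\delta$. The square therefore contributes
$l\cdot O(l^{-2})$, which tends to $0$. Outside the square, $J^K$ increases
to a finite measure and the inner integral tends uniformly to $f(t,t')$. So
the expression tends to $J^a(f)$. Since $\iota$ preserves $(0,s)^2$, this
gives the second limit.

In the same way, $l^{-2}\Theta(\alpha,\wt J^K,\beta)(f)\to\wt J^a(f)$. In the
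other term of $\Lambda_3(f)$, the integrand vanishes unless
$|t'-u'|>2\delta$. Then $|t'|>\delta$ or $|u'|>\delta$, and this event has
$J^K\otimes\beta$-mass $O(l)$. Since $\wt\alpha$ has bounded mass, that term
is $O(l)$. This proves (\ref{limits}).

\medskip
{\bf Step 2.} We show that $\varphi_2$ also has only one peak. Let
$\alpha_2,\beta_2,J_2^K$ be its measures. Along a sequence $K\downarrow a$,
the measures $\alpha_2/l$ and $\beta_2/l$ converge to probability laws on
$\T$. By the first limit in (\ref{limits}) for $\varphi_1$, two independent
variables with these laws are almost surely equal. Both laws are thus the
same point mass. Shift $\varphi_2$ so that it is $\delta_0$.

For $0\le f\in C_c((0,s)^2)$ and $K'>a$, along this sequence,
\[
(J_1^a+\iota J_1^a)(f)=\lim l^{-2}\Lambda_2(f)
\ge\lim l^{-2}\Theta(\alpha_2,J_2^{K'},\beta_2)(f)=J_2^{K'}(f).
\]
Letting $K'\downarrow a$ shows that $J_2^a$ is finite on compact subsets of
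$(0,s)^2$. By Lemma~\ref{lem:peak}, $\varphi_2$ has no peak other than $0$.
Step~1 now applies to both barriers and gives
\begin{equation}\label{key}
\wt J_1^a=\wt J_2^a
\quad\text{and}\quad
J_1^a+\iota J_1^a=J_2^a+\iota J_2^a
\qquad\text{on }(0,s)^2 .
\end{equation}

\medskip
{\bf Step 3.} Suppose that $X$ has jumps. Define the finite measure $\wt F$
like $\wt J^a$, but without requiring the pair to be deep. It does not depend
on the barrier.

An excursion with $\chi<\infty$ is negative on $(0,\chi)$. For almost every
$t\in(0,s)$ it is therefore deep at level $a$ if $t+\chi>s$, because it then
lies below $a$ at the time of the peak. Hence, for an interval
$I\subset(0,s)$,
\[
(\wt F-\wt J_i^a)(I\times I)=\frac1s\int_I
\n\bigl(t+\chi\in I,\ (t,\varepsilon)\text{ is not deep for }\varphi_i\bigr)\,dt,
\]
where $t+\chi$ is now computed in $\mathbb R$. The right-hand side depends
only on $\varphi_i|_I$, and it decreases when the barrier is raised.

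Suppose that $\varphi_1\ne\varphi_2$. After exchanging the indices if
necessary, there are an interval $I$ and constants $h,h'$ with
$a-\varphi_2<h<h'<a-\varphi_1$ on $I$. Then
\[
(\wt J_2^a-\wt J_1^a)(I\times I)\ge\frac1s\int_I
\n\bigl(t+\chi\in I,\ -h'<\inf\varepsilon<-h\bigr)\,dt .
\]
This is positive. By (\ref{nest}), a set of excursions of positive mass
reaches a small negative level within any prescribed time. From there the
excursion evolves like $X$. With positive probability it quickly reaches a
minimum in $(-h',-h)$, returns close to $0$ and jumps over $0$. This
contradicts (\ref{key}), so $\varphi_1=\varphi_2$.

\medskip
{\bf Step 4.} Suppose that $X$ has no jumps. Put $f_i=a-\varphi_i$ and
$g_i=f_i(s-\cdot)$. These are profiles, since $0$ is the only peak. Define $F$
like $J^a$, but using all finite negative excursions. It is locally finite on
$\Delta$, independent of the barrier and invariant under $\iota$.

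As in Step~3, an excursion that is not deep cannot last past the peak. So on
$\Delta$,
\[
F-J_i^a=s^{-1}e^{-\mu^2(t'-t)/2}\,\Gamma_{f_i},\qquad
F-\iota J_i^a=s^{-1}e^{-\mu^2(t'-t)/2}\,\Gamma_{g_i}.
\]
The second identity follows from the first by the reversibility of $\n_0$.
Now (\ref{key}) gives
$\Gamma_{f_1}+\Gamma_{g_1}=\Gamma_{f_2}+\Gamma_{g_2}$. By
Lemma~\ref{lem:pair}, $f_2=f_1$ or $f_2=g_1$, which is (iii).
\end{proof}

The leading term of (\ref{dir}) is the Cram\'er term of order
$e^{-\gamma K}$ considered in \cite{AP,PS}. By Theorem~\ref{thm:main}, the
whole expansion determines a barrier with one peak. The second theorem shows
that ``every $C$'' in (ii) cannot be replaced by any fixed $C$.

\begin{thm}\label{thm:finite}
Let $(X,s)$ be as in Theorem~\ref{thm:main} and let $C>0$. There are two
Lipschitz barriers, with the same supremum and one peak each, which are not
related by a shift or a reversal and satisfy $l_1^K-l_2^K=O(e^{-CK})$.
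\end{thm}

\begin{proof}
Let $N$ be the number of arrays $m$ with $\re\lambda\cdot m\le C$. Let
$\varphi_0(t)=1-2|t|/s$ on $\T$. Choose nonzero Lipschitz functions
$h_0,\dots,h_{2N}$ with disjoint compact supports in $(0,s/2)$. For $x$ on a
small sphere centred at $0\in\mathbb R^{2N+1}$, the function
$\varphi_x=\varphi_0+\sum_ix_ih_i$ is a barrier with supremum $1$ whose only
peak is $0$.

Almost surely, $X$ has no jump at its first contact with a given Lipschitz
barrier, and it crosses the barrier immediately. Hence $(\sigma,X_\sigma)$ is
almost surely continuous in $x$ at each given $x$. By dominated convergence,
the Fourier coefficients of the $v_{k,r}$ are continuous in $x$. By
(\ref{words}), so is each $D(m)$, computed with $b=2$.

The $N$ coefficients with $\re\lambda\cdot m\le C$ thus define a continuous
map from the sphere to $\mathbb C^N$. By the Borsuk--Ulam theorem, it takes
the same value at some pair $\pm x$. By (\ref{dir}), the loss rates of
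$\varphi_x$ and $\varphi_{-x}$ differ by $O(e^{-CK})$. A shift or reversal
relating them would have to fix the peak, and so would be $t\mapsto\pm t$.
Both cases force $x=0$.
\end{proof}

\begin{ex}\label{ex:bm}
Let $X_t=B_t-t$ and $s=1$, which is nonresonant by
Lemma~\ref{lem:generic}(a). On $[0,1)$ consider the rising saw-tooth $t$, the
falling saw-tooth $1-t$ and the triangular wave $|1-2t|$. For all three,
$A_0$ is uniform on $[0,1]$. By Theorem~\ref{thm:main} and analyticity, the
two saw-teeth have the same loss rate for every $K>1$. The triangular wave
has a different one for all $K$ outside a discrete subset of $(1,\infty)$.

In the absence of jumps, the representation used to prove the asymptotic
theorem in the arXiv version of \cite{PS} reads
$l^K=\mu C_\gamma/(e^{\gamma K}-C_\gamma)$, with $\gamma=2\mu$ and
$C_\gamma=\E e^{\gamma A_0}$. This depends only on the law of $A_0$, so it
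cannot hold for all three barriers. Its derivation takes
$\E\int_0^1e^{\gamma A_u}\,dL^A_u$ to be $C_\gamma\,\E L_1^A$, which ignores
the dependence of $dL^A$ on the phase.
\end{ex}

\begin{ex}
Let $X$ be the net input of a stable $M/M/1$ queue plus an independent
Brownian motion, so that $d=1$. For almost every choice of the drift, the two
rates and the period, the loss rates determine the saw-tooth up to a shift.
In particular they distinguish the rising saw-tooth from the falling one.

The Brownian part cannot simply be omitted. Without it, and with unit service
speed, the content reflected at $t\bmod a$ is at least $a$ at each peak and
falls at speed at most $1$. After the first peak it therefore stays above the
periodic extension of $\max(t,a-t)$, $0\le t<a$, and solves the reflection
problem for that barrier as well. These two barriers have one peak each and
the same loss rate for every $K>a$.
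\end{ex}

\begin{rem}
We do not know whether Theorem~\ref{thm:main} remains true for resonant
parameters, or when both barriers have several peaks in their least period.
\end{rem}

\end{document}
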